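# An exact Jacobi–Riccati test without strict complementarity for optimal control problems subject to Hessenberg DAEs and mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with Hessenberg differential-algebraic equations (DAEs) of arbitrary index, mixed constraints, a fixed initial state and a free final state. Quadratic growth is shown to be equivalent to the absence of conjugate points of a nonlinear Jacobi system, and to the solvability of finitely many Riccati inequalities. We assume Lipschitz stability of the constraints and an averaged directional second order expansion of the minimized Hamilton function, with a commutation condition at its atoms. These assumptions follow from uniform linear independence and Legendre–Clebsch conditions, without strict complementarity. They also hold at certain transversal degeneracies of either condition.

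*Key words.* Optimal control, Hessenberg DAE, weakly active constraints, conjugate point, Riccati inequality.

## 1. Introduction

Martens and Gerdts [11, Theorem 4.1] deduce quadratic growth for problems with Hessenberg DAEs from a rank condition, a Legendre–Clebsch condition and a bounded solution of a Riccati equation; see also [10]. Their equation treats all active inequalities as equalities. If some multipliers vanish, this does not suffice, and the theorem fails as printed (Example 6.1). Omitting the weakly active constraints, as in Maurer and Pickenhain [12], gives a test that is sufficient but not necessary. Our aim is an exact test.

For ordinary differential equations with linearly independent mixed constraints, Osmolovskii [13, 14] established no-gap conditions. They require positivity of a quadratic form on an infinite dimensional cone. Jacobi conditions on cones were studied by Dmitruk [7] for finitely many inequalities, and by Loewen and Zheng [9] as necessary conditions. Hu and Zhou [8] solve cone-constrained linear-quadratic problems with a scalar state by two Riccati equations.

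Osmolovskii and Lempio [15] derived the Riccati jump at a control discontinuity. Agrachev and Motta [1] recently obtained conjugate point tests for finitely many regular arcs, with a state-independent control set and fixed endpoints. Bonnans, Dupuis and Pfeiffer [2] allow dependent mixed constraints in sufficient conditions based on the Hessian of the Lagrange function. Example 6.2 shows that this Hessian can be negative on a critical direction despite quadratic growth.

Under assumptions (A1)–(A4) below, Theorem 4.1 characterizes quadratic growth by an ordinary differential equation and by a finite system of Riccati inequalities. Theorem 5.1 verifies the assumptions from the data. It admits, along one trajectory:

- weakly active constraints on arbitrary sets of regular times;
- transversal control jumps;
- transversal losses of linear independence of any corank, under the Mangasarian–Fromovitz condition;
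- transversal corank one failures of the Legendre–Clebsch condition at strictly complementary points, possibly uncountably many.

To our knowledge, the exact test is new even without algebraic equations. Terminal and pure state constraints are not treated.

Several tools are borrowed. The minimized Hamilton function is used as in [19, 5], measure-valued second order limits as in [6], and the stretching of commuting impulses as in [4]. Piecewise quadratic lower bounds appear in [16].

For $k\ge2$ and $\mathbb T=[t_0,t_f]$ we study problem **(OCP)**:

Minimize $J(z)=\varphi(x(t_f))$ with respect to $z=(x,v)$, where $x=(x_1,\dots,x_{k-1})$, $x_j\in W^{j,\infty}$ and $v=(y,u)\in L^\infty$, subject to
$$
\begin{aligned}
\dot x_1&=f_1(x,y,u),\qquad \dot x_j=f_j(x_{j-1},\dots,x_{k-1})\quad(2\le j\le k-1),\\
0&=g(x_{k-1}),\qquad 0=D_j(x_j(t_0)-x_j^0)\quad(1\le j\le k-1),\qquad c(x,y,u)\le0 .
\end{aligned}
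$$
Here $g$ has $\dim y$ components and $D_j$ has $\dim x_j-\dim y$ rows. With $f=(f_1,\dots,f_{k-1})$, the hidden constraints are given by $g_{k-1}=g$ and $g_{i-1}=g_i'f$. Only $g_0$ depends on $v$.

Section 2 contains the assumptions. Sections 3 and 4 treat necessity and sufficiency. Section 5 verifies the assumptions, and Section 6 gives examples.

## 2. Preliminaries

Let $n=\dim x$. We write $\|\cdot\|_Z$ for the norm of the above space and $\|\cdot\|_{\hat Z}$ for its analogue with exponent $2$. Generic constants are denoted by $C$. We always assume:

**(A1)** $\hat z=(\hat x,\hat v)$ is feasible, and the matrix obtained by stacking $g_1'(\hat x(t_0)),\dots,g_{k-1}'(\hat x(t_0))$ and $\operatorname{diag}(D_j)$ is nonsingular.

**(A2)** $\varphi,c\in C^2$, $f_j\in C^{j+1}$ and $g\in C^{k+1}$.

Along solutions of $\dot x=f(x,v)$, induction shows that the derivatives of $x_j$ up to order $j$ are $C^2$ functions of $(x,v)$. Hence $x_j\in W^{j,\infty}$ automatically, and on bounded sets of solutions
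$$\|z-\hat z\|_Z\le C\|z-\hat z\|_\infty,\qquad \|z-\hat z\|_{\hat Z}\le C\|z-\hat z\|_2. \tag{2.1}$$
By (A1), $\hat x(t_0)$ is an isolated consistent initial value. Since $\frac d{dt}g_i=g_{i-1}$, feasibility for $x$ uniformly near $\hat x$ means
$$\dot x=f(x,v),\qquad g_0(x,v)=0,\qquad c(x,v)\le0,\qquad x(t_0)=\hat x(t_0).$$

Fix a measurable, uniformly bounded family of closed sets $W(t)\ni\hat v(t)$. Small balls around $\hat v(t)$ correspond to weak minima, and large sets to bounded strong minima. Put
$$U(t,x)=\{v\in W(t): g_0(x,v)=0,\ c(x,v)\le0\},\qquad h(t,x,p)=\inf_{v\in U(t,x)}p\cdot f(x,v).$$
An *arc* satisfies $\dot x=f(x,v)$ and $v(t)\in U(t,x(t))$. It is *admissible* if it is defined on $\mathbb T$ and starts at $\hat x(t_0)$.

Let $\hat p$ be Lipschitz with $\hat p(t_f)=\nabla\varphi(\hat x(t_f))$. Set $\hat\zeta=(\hat x,\hat p)$, $G=\varphi''(\hat x(t_f))$ and, for $w=(\xi,\pi)\in\mathbb R^{2n}$,
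$$r(t,w)=h(t,\hat\zeta(t)+w)-(\hat p(t)+\pi)\cdot\dot{\hat x}(t)+\dot{\hat p}(t)\cdot\xi .$$
We write $r_\varepsilon(t,w)=\varepsilon^{-2}r(t,\varepsilon w)$, and likewise for the functions $\rho$ below. With an arc we associate
$$\xi=\varepsilon^{-1}(x-\hat x),\qquad e=\varepsilon^{-2}\tfrac d{dt}\big[\hat p\cdot(x-\hat x)\big].$$
The definition of $h$ gives
$$e+\pi\cdot\dot\xi\ge r_\varepsilon(t,\xi,\pi)\quad\text{for all }\pi, \tag{2.2}$$
with equality if $v(t)$ minimizes $(\hat p+\varepsilon\pi)\cdot f(x,\cdot)$ on $U(t,x)$. For admissible arcs with $\xi(t_f)$ bounded,
$$\varepsilon^{-2}\big(J(z)-J(\hat z)\big)=\int_{\mathbb T}e\,dt+\tfrac12\xi(t_f)^\top G\xi(t_f)+o(1). \tag{2.3}$$

Let $\mathbb J(\xi,\pi)=(\pi,-\xi)$. A subspace $L$ is *Lagrangian* if $L^\perp=\mathbb JL$. It then has the form
$$L=\{(d,Sd+b):d\in V,\ b\in V^\perp\}$$
with a subspace $V\subset\mathbb R^n$ and a symmetric matrix $S$. We denote the orthogonal projector onto $V^\perp$ by $Q$.

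**Definition 2.1.** A *model* is a difference $\rho=\rho^1-\rho^2$ of nonnegative functions, integrable in $t$ and convex in $w$, for which there are a finite measure $\nu\ge dt$ and Borel functions $m^1,m^2\ge0$ such that:

1. $\rho^i_\varepsilon(t,w)\,dt\to m^i(t,w)\,d\nu$ weakly\* on $\mathbb T$ as $\varepsilon\downarrow0$, for every $w$.
2. Each $m^i(t,\cdot)$ is convex and positively homogeneous of degree two, with a gradient that is Lipschitz uniformly in $t$. The function $m=m^1-m^2$ is concave in $\pi$.
3. At each atom $\tau$ of $\nu$, both $m^i(\tau,\cdot)$ vanish on a common Lagrangian subspace $L$.

Condition 3 is the commutation condition. At other times we choose $L$ arbitrarily. Note that $m$ need not be a quadratic form.

**(A3)** There are a model $\rho$ and functions $E_\varepsilon$ with $\|E_\varepsilon\|_1=o(\varepsilon^2)$ such that $r\ge\rho-E_\varepsilon$ for a.e. $t$ and all $|w|\le\varepsilon$.

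The next assumption is used only for necessity.

**(A4)** In (A3), also $r\le\rho+E_\varepsilon$. Moreover, there are $C,\delta_0>0$ such that, for a.e. $t$, all $|w|\le\delta_0$ and every minimizer $v^0$ defining $h(t,\hat\zeta(t)+w)$,
$$\operatorname{dist}(v',U(t,x''))\le C|x'-x''|$$
whenever $x',x''$ are within $\delta_0$ of $\hat x(t)$ and $v'\in U(t,x')$ is within $\delta_0$ of $v^0$.

Put $m_I(w)=\int_Im(t,w)\,d\nu$ and $m_\tau=m_{\{\tau\}}$. A finite convex function that vanishes on $L$ is invariant under translations by $L$. Therefore
$$\nabla m_\tau(w+l)=\nabla m_\tau(w)\quad(l\in L),\qquad \mathbb J\nabla m_\tau(w)\in L. \tag{2.4}$$

A nondegenerate closed interval is *good* if its endpoints other than $t_0,t_f$ are not atoms of $\nu$. We write $I\downarrow\tau$ for good neighborhoods of $\tau$ in $\mathbb T$ that shrink to $\tau$. The symbol $o_\tau$ denotes a quantity with $\lim_{I\downarrow\tau}\limsup_{\varepsilon\downarrow0}|o_\tau|=0$.

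**Lemma 2.2.** On $|w|\le R$, the function $\rho_\varepsilon(t,\cdot)$ has a Lipschitz constant $\kappa_\varepsilon^R(t)$ such that $\kappa^R_\varepsilon dt$ converges weakly\* to a measure bounded by $C_0R\nu$. Moreover,
$$\omega^R_\varepsilon(t)=\sup\{|\rho_\varepsilon(t,w)-\rho_\varepsilon(t,w')|:|w|,|w'|\le R,\ w-w'\in L\}$$
satisfies $\int_I\omega_\varepsilon^R\,dt=o_\tau$, where $L$ is the subspace at $\tau$.

*Proof.* Let $R\kappa^R_\varepsilon$ be the sum of the values of $\rho^1_\varepsilon+\rho^2_\varepsilon$ at the vertices of $[-2R,2R]^{2n}$. Convexity and nonnegativity give the first assertion. For $l=w'-w$ and $0<\theta\le\frac12$, convexity gives
$$\rho_\varepsilon^i(t,w')\le\rho^i_\varepsilon\Big(t,\frac w{1-\theta}\Big)+\theta\rho_\varepsilon^i(t,l/\theta)\le\rho^i_\varepsilon(t,w)+2\theta R\kappa_\varepsilon^{2R}+\theta\rho^i_\varepsilon(t,l/\theta).$$
Bound the last term by the values at the vertices of a cube in $L$. By condition 3, their integrals over $I$ are $o_\tau$. Now let $\theta\downarrow0$. ∎

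Condition 1 forces $\rho(t,0)=0$ a.e. By the lemma, $\int_I\rho_\varepsilon(t,w)dt\to m_I(w)$ locally uniformly in $w$ for good $I$. Splitting $\xi-\xi_0$ along $V\oplus V^\perp$ also gives, for bounded arguments and large $R$,
$$|\rho_\varepsilon(t,\xi,\pi+S(\xi-\xi_0))-\rho_\varepsilon(t,\xi_0,\pi)|\le\omega^R_\varepsilon+(1+|S|)\kappa^R_\varepsilon\,|Q(\xi-\xi_0)|. \tag{2.5}$$

Finally, we stretch the time axis. Set
$$s_f=\nu(\mathbb T),\qquad t(s)=\min\{t:\nu([t_0,t])\ge s\},\qquad \tilde m(s,w)=m(t(s),w).$$
The map $t(\cdot)$ carries Lebesgue measure to $\nu$, and each atom becomes an interval. The *Jacobi system* is the Lipschitz differential equation
$$w'=\mathbb J\nabla\tilde m(s,w),\qquad \pi(s_f)=G\xi(s_f). \tag{2.6}$$
A point $s_*\in[0,s_f]$ is *conjugate* if a nonzero solution has $\xi(s_*)=0$. By uniqueness, every nonzero solution has $\xi(s_f)\neq0$.

## 3. Necessary conditions

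Assume (A3) and (A4). We turn a conjugate point into admissible arcs that violate quadratic growth. In pointwise inequalities, $o(1)$ denotes a function tending to zero in $L^1$, uniformly for bounded data.

**Feedback arcs.** Let $\Pi$ be affine, and prescribe $\xi(a)=\xi_0$ and $K>0$. For small $\varepsilon$ we construct an arc, continued as long as $|\xi-\xi_0|<K$, with
$$e+\Pi(\xi)\cdot\dot\xi=\rho_\varepsilon(t,\xi,\Pi(\xi))+o(1). \tag{3.1}$$

Use steps of length at most $\varepsilon^3$. On a step starting at $t'$, put $\bar\xi=\xi(t')$ and $x^0=\hat x+\varepsilon\bar\xi$. Select a measurable minimizer $v^0$ for $h(t,x^0,\hat p+\varepsilon\Pi(\bar\xi))$. Following Filippov's iteration, set
$$x^{j+1}(t)=x(t')+\int_{t'}^tf(x^j,v^j),$$
and select $v^{j+1}(t)\in U(t,x^{j+1}(t))$ measurably and nearest to $v^j(t)$.

We have $\|x^1-x^0\|_\infty\le C\varepsilon^3$. By (A4), $|v^{j+1}-v^j|\le C|x^{j+1}-x^j|$, so successive state differences contract by the factor $C\varepsilon^3$. The limit is an arc within $C\varepsilon^3$ of $(x^0,v^0)$. Hence the left side of (3.1) equals $r_\varepsilon(t,\bar\xi,\Pi(\bar\xi))+O(\varepsilon)$. Now (A3), (A4) and Lemma 2.2 give (3.1).

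Comparison with (2.2) yields, for measurable $b$ with $|b|\le1$,
$$-b\cdot\dot\xi\le\rho_\varepsilon(t,\xi,\Pi(\xi))-\rho_\varepsilon(t,\xi,\Pi(\xi)+b)+o(1). \tag{3.2}$$
Below, we use the convention $0/|0|=0$.

**One interval.** Put $\langle w\rangle=\frac12\xi\cdot\pi$ and $\Gamma_I(w)=w+\mathbb J\nabla m_I(w)$. Euler's identity gives
$$\langle w\rangle-\langle\Gamma_I(w)\rangle=m_I(w)-\pi\cdot\nabla_\pi m_I(w)+\tfrac12\nabla_\pi m_I(w)\cdot\nabla_\xi m_I(w). \tag{3.3}$$

Fix $R$. We claim that, for small $\varepsilon$ and all $w_0=(\xi_0,\pi_0)$ with $|w_0|\le R$, there is an arc on the good interval $I$, starting at $\xi_0$ and with $\xi$ uniformly bounded, whose increment $d=\int_I\dot\xi$ satisfies
$$|d-\nabla_\pi m_I(w_0)|+\Big|\int_Ie\,dt-\langle w_0\rangle+\langle\Gamma_I(w_0)\rangle\Big|\le\Delta(I). \tag{3.4}$$
The claim concerns two cases:

(a) $\nu(I)$ is small, and $\Delta(I)=C\nu(I)^{3/2}$.

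(b) $I\downarrow\tau$, and $\Delta(I)\to0$.

In both cases take $\Pi(\xi)=\pi_0+S(\xi-\xi_0)$. We first show that the arc exists on all of $I$ and that
$$\int_I|\rho_\varepsilon(t,\xi,\Pi(\xi)+b)-\rho_\varepsilon(t,\xi_0,\pi_0+b)|\,dt\le\vartheta\qquad(|b(t)|\le1) \tag{3.5}$$
with a small number $\vartheta$.

In case (a), take $S=0$ and $K=1$. The choice $b=-\dot\xi/|\dot\xi|$ in (3.2) gives $\int|\dot\xi|\le C\nu(I)+o(1)<1$. Thus the arc does not stop, and $\vartheta=C\nu(I)^2+o(1)$.

In case (b), take $S$ from $L$ and $K=1+\limsup\|\kappa_\varepsilon^{R+1}\|_1$. For $b=-Q\dot\xi/|Q\dot\xi|$ we have $(0,b)\in L$, so (3.2) gives $\int|Q\dot\xi|=o_\tau$. By (2.5), estimate (3.5) holds with $\vartheta=o_\tau$ up to the stopping time. Then $b=-\dot\xi/|\dot\xi|$ gives $\int|\dot\xi|\le K-1+o_\tau$, and again the arc does not stop.

Next insert constant vectors $b$ of length $\lambda\in(0,1]$ into (3.2). Since $\nabla m_I$ has Lipschitz constant $C\nu(I)$, we obtain
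$$|d-\nabla_\pi m_I(w_0)|\le C\nu(I)\lambda+(2\vartheta+o(1))/\lambda .$$
Choose $\lambda=\nu(I)^{1/2}$ in (a), and let $\lambda\downarrow0$ last in (b). This bounds the first term of (3.4). By (3.1) and (3.5),
$$\int_Ie\,dt=m_I(w_0)-\pi_0\cdot d-\tfrac12d^\top Sd+O(\vartheta)+o(1).$$
The last term of (3.3) is $O(\nu(I)^2)$ in (a). In (b) it equals $-\frac12d^\top Sd+o_\tau$, by (2.4). This proves (3.4).

On bounded sets, the flow of (2.6) across the stretched interval also differs from $\Gamma_I$ by an error of type $\Delta(I)$. In (a) this is the error of an Euler step. In (b) it follows because, by (2.4), $w'$ is constant across an atom.

**Concatenation.** Let $w(\cdot)$ be a nonzero solution of (2.6) with $w(s_*)=w_*=(0,\pi_*)$, and let $\tau=t(s_*)$. At $s_+=\nu([t_0,\tau])$ we have
$$w(s_+)=w_*+\theta\,\mathbb J\nabla m_\tau(w_*)$$
for some $\theta\in[0,1]$. By homogeneity, $\Gamma_{\{\tau\}}(\theta w_*)$ has the same first component as $w(s_+)$. Concavity gives $m_\tau(0,\pi_*)\le0$, and so
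$$\langle\Gamma_{\{\tau\}}(\theta w_*)\rangle-\langle w(s_+)\rangle=(\theta^2-\theta)\,m_\tau(0,\pi_*)\ge0. \tag{3.6}$$

Fix a large $R$ and a small $\gamma>0$. Surround $\tau$ and the finitely many atoms of mass at least $\gamma$ by disjoint intervals of type (b), with total error at most $\gamma$. Cut the remainder into good intervals of mass less than $\gamma$. Then $\sum\Delta(I)\le C\sqrt\gamma$.

Let $I_1\ni\tau$, and let $I_2,\dots,I_N$ be the subsequent intervals. Put $w_1=\theta w_*$, and let $w_{i+1}$ be the value of $w(\cdot)$ at the right end of the stretched interval $I_i$. We take $I_1$ so short that $w_2$ and $\Gamma_{I_1}(w_1)$ are within $\gamma$ of $w(s_+)$ and $\Gamma_{\{\tau\}}(w_1)$.

Follow $\hat z$ up to $I_1$. On $I_i$, apply (3.4) with the current state and the second component of $w_i$. The distances $\delta_i$ between the current state and the first component of $w_i$ satisfy $\delta_2\le C\gamma$ and
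$$\delta_{i+1}\le(1+C\nu(I_i))\delta_i+C\Delta(I_i)\qquad(i\ge2).$$
Thus $\delta_i\le C\sqrt\gamma$, and all initial data stay in the ball of radius $R$.

Expression (3.3) has Lipschitz constant $C\nu(I)$ on this ball. Summing (3.4), telescoping and using (3.6), we find
$$\int_{\mathbb T}e\,dt\le-\langle w(s_f)\rangle+C\sqrt\gamma .$$
Write $w(s_f)=(\xi_f,G\xi_f)$, where $\xi_f\ne0$. By (2.3), for small $\varepsilon$ our admissible arcs satisfy
$$\|x-\hat x\|_\infty=O(\varepsilon),\quad |x(t_f)-\hat x(t_f)-\varepsilon\xi_f|\le C\sqrt\gamma\,\varepsilon,\quad J(z)-J(\hat z)\le C\sqrt\gamma\,\varepsilon^2,$$
with $C$ independent of $\gamma$. This proves the first assertion below. The second follows by adding $\frac\gamma2|x-\hat x(t_f)|^2$ to $\varphi$.

**Theorem 3.1.** *Let (A1)–(A4) hold. Suppose that, for some $\chi>0$,*
$$J(z)\ge J(\hat z)+\chi|x(t_f)-\hat x(t_f)|^2$$
*for all admissible $z$ with $\|x-\hat x\|_\infty$ small. Then (2.6) has no conjugate point. If the inequality holds with $\chi=0$, there is no conjugate point when $G$ is replaced by $G+\gamma\,\mathrm{Id}$, for any $\gamma>0$.*

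## 4. Sufficient conditions

We now assume (A3) and that (2.6) has no conjugate point.

**The accessory problem.** For $\delta\ge0$ put $m^\delta=\tilde m-\frac\delta2|w|^2$, $G^\delta=G-\delta\,\mathrm{Id}$ and
$$\ell^\delta(s,\xi,d)=\sup_\pi\{m^\delta(s,\xi,\pi)-\pi\cdot d\},\qquad \Omega_a^\delta(\xi)=\int_a^{s_f}\ell^\delta(s,\xi,\xi')\,ds+\tfrac12\xi(s_f)^\top G^\delta\xi(s_f).$$
The function $\ell^\delta$ is convex in $d$ and positively homogeneous of degree two. Since $m^\delta\ge-C|w|^2$,
$$\ell^\delta\ge C^{-1}|d|^2-C|\xi|^2. \tag{4.1}$$

Normalize solutions by $|\xi(s_f)|=1$. Compactness and continuous dependence show that the Jacobi system for $(m^\delta,G^\delta)$ has no conjugate point for small $\delta>0$. Fix such a $\delta$.

By strong concavity, the maximizer $\pi$ in $\ell^\delta$ is unique and Lipschitz in $(\xi,d)$. Hence $\ell^\delta$ has the Lipschitz gradient $(\nabla_\xi m^\delta,-\pi)$. Its Euler equation and natural boundary condition form the Jacobi system for $(m^\delta,G^\delta)$.

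For $a<s_f$ define
$$q(a)=\min\{\Omega_0^\delta(\xi):\xi\in H^1,\ \xi=0\text{ on }[0,a],\ \|\xi\|_\infty=1\}.$$
By (4.1) and weak lower semicontinuity, the minimum is attained and $q$ is lower semicontinuous. It is nondecreasing. It is right continuous because $\xi(\max\{\cdot,a'\})-\xi(a')\to\xi$ in $H^1$ as $a'\downarrow a$. Thus $q$ is continuous, and (4.1) gives $q(a)>0$ near $s_f$.

If $q(a)=0$, homogeneity makes the minimizer a minimizer without the normalization. It then solves the Euler equation, so $a$ is conjugate. This is excluded, and hence $q(0)>0$. Together with (4.1), this gives
$$\Omega^0_0(\xi)\ge\Omega^\delta_0(\xi)\ge C^{-1}\|\xi\|_{H^1}^2\qquad\text{whenever }\xi(0)=0. \tag{4.2}$$

**Growth.** We claim that $J(z)-J(\hat z)\ge\chi_0\|x-\hat x\|_\infty^2$ near $\hat x$, for some $\chi_0>0$. Otherwise there are admissible $z_j$ with
$$0<\varepsilon_j=\|x_j-\hat x\|_\infty\to0,\qquad J(z_j)-J(\hat z)\le\varepsilon_j^2/j .$$
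Here $j$ indexes the sequence. Form $\xi_j,e_j$ with $\varepsilon=\varepsilon_j$. Use (2.2) and (A3) with $\pi=0$ and with $\pi=-\dot\xi_j/|\dot\xi_j|$. This gives
$$e_j\ge-\kappa^1_{\varepsilon}-o(1),\qquad|\dot\xi_j|\le e_j+2\kappa^2_{\varepsilon}+o(1). \tag{4.3}$$
By (2.3), $\int e_j\le C$. Hence $e_j$ and $\dot\xi_j$ are bounded in $L^1$. Along a subsequence,
$$e_j\,dt\to\alpha,\qquad\dot\xi_j\,dt\to\beta,\qquad|\dot\xi_j|\,dt\to\bar\beta,\qquad(|e_j|+|\dot\xi_j|)\,dt+\nu\to\nu_*$$
weakly\*, and
$$\bar\beta(\mathbb T)\ge1,\qquad\alpha(\mathbb T)+\tfrac12\beta(\mathbb T)^\top G\beta(\mathbb T)\le0. \tag{4.4}$$
Put $\xi_-(t)=\beta([t_0,t))$. In this argument, good intervals refer to the atoms of $\nu_*$.

For constant $\pi$, integration of (2.2) over a good interval and Lemma 2.2 give
$$\alpha(I)+\pi\cdot\beta(I)\ge\int_Im(t,\xi_-(t),\pi)\,d\nu-C_\pi\nu_*(I)^2 .$$
Differentiation with respect to $\nu_*$ yields
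$$\alpha+\pi\cdot\beta\ge m(\cdot,\xi_-,\pi)\,\nu\qquad\text{off the atoms of }\nu_*. \tag{4.5}$$

At an atom $\tau$, first use $\pi=-RQ\dot\xi_j/|Q\dot\xi_j|$ in (2.2). Since $(0,\pi)\in L$, we get $R\int_I|Q\dot\xi_j|\le C+o_\tau$ with $C$ independent of $R$. Thus
$$\int_I|Q\dot\xi_j|\,dt=o_\tau,\qquad d:=\beta(\{\tau\})\in V. \tag{4.6}$$
Next use $\pi+S(\xi_j-\xi_-(\tau))$ in (2.2), with $\pi$ constant. By (2.5) and (4.6),
$$\alpha(\{\tau\})\ge m_\tau(\xi_-(\tau),\pi)-\pi\cdot d-\tfrac12d^\top Sd. \tag{4.7}$$

Since $\pi$ is arbitrary, (4.5) and (4.7) show that $\beta$ vanishes and $\alpha$ is nonnegative on $\nu$-null sets. Define
$$\tilde\xi(s)=\int_0^s\frac{d\beta}{d\nu}(t(\sigma))\,d\sigma .$$
Off the stretched atoms, $\tilde\xi(s)=\xi_-(t(s))$. Across an atom, $\tilde\xi$ runs linearly from $\xi_-(\tau)$ to $\xi_-(\tau)+d$. Invariance under $L$ gives
$$m_\tau(\xi_-(\tau)+\theta d,\pi+\theta Sd)=m_\tau(\xi_-(\tau),\pi).$$
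Consequently, the integral of $\ell^0$ across the atom is the supremum over $\pi$ of the right side of (4.7). Together with (4.5), this gives
$$\int_0^{s_f}\ell^0(s,\tilde\xi,\tilde\xi')\,ds\le\alpha(\mathbb T).$$
By (4.1), $\tilde\xi\in H^1$. By (4.2) and (4.4), $\tilde\xi=0$. Hence $\beta=0$ and $\alpha(\mathbb T)\le0$.

It remains to exclude short excursions that disappear in the limit. For $0<\lambda\le1$ put $b_j=-\lambda\dot\xi_j/|\dot\xi_j|$, so that $\rho_\varepsilon(t,0,b_j)\ge-\lambda\kappa_\varepsilon^\lambda$. Using $\pi=b_j$ in (2.2) gives
$$\alpha(I)\ge\lambda\bar\beta(I)-C_0\lambda^2\nu(I)-C\nu_*(I)^2 .$$
Near an atom use $\pi=b_j+S\xi_j$ instead. Since $\beta=0$, we have $\int_IS\xi_j\cdot\dot\xi_j\to0$. By (2.5) and (4.6), the same inequality holds for $\{\tau\}$ without its last term. Differentiating off the atoms as before, we obtain $\alpha\ge\lambda\bar\beta-C_0\lambda^2\nu$ on $\mathbb T$. Thus
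$$0\ge\alpha(\mathbb T)\ge\lambda-C_0\lambda^2s_f,$$
which is false for small $\lambda$. The claim follows.

For admissible $z$ with $x\ne\hat x$ near $\hat x$, now take $\varepsilon^2=(J(z)-J(\hat z))/\chi_0$. Then $|\xi|\le1$ and $\int e\le C$, so (4.3) gives
$$\|\dot x-\dot{\hat x}\|_1^2\le C\big(J(z)-J(\hat z)\big). \tag{4.8}$$

**Riccati inequalities.** We construct polyhedral cones $K_1,\dots,K_N$ covering $\mathbb R^n$ and symmetric Lipschitz matrix functions $P_i$ on $[0,s_f]$ such that
$$
\begin{aligned}
\xi^\top P_i'(s)\xi+2\tilde m(s,\xi,P_i(s)\xi)&\ge0&&(\xi\in K_i,\ \text{a.e. }s),\\
\xi^\top(G-P_i(s_f))\xi&>0&&(\xi\in K_i\setminus\{0\}),\\
\xi^\top(P_i(s)-P_j(s))\xi&=0&&(\xi\in K_i\cap K_j).
\end{aligned} \tag{4.9}
$$

Let $\Phi(a,\xi_0)=\min\{\Omega_a^\delta(\xi):\xi(a)=\xi_0\}$. Apply (4.2) to $\xi-\xi_0$, extended by zero, and use the Lipschitz gradient of $\ell^\delta$. This shows that minimizers exist and satisfy $\|\xi\|_\infty+\|\xi'\|_2\le C|\xi_0|$. They solve the perturbed Jacobi system, so $|\xi'|\le C|\xi_0|$.

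Translating minimizers shows that $\Phi$ is locally Lipschitz in $\xi_0$. Dynamic programming then gives local Lipschitz continuity in both variables. Comparison with straight segments yields $\Phi_s+\nabla\Phi\cdot d+\ell^\delta(s,\xi,d)\ge0$ a.e., for all $d$. Minimizing over $d$, we get
$$\Phi_s+\tilde m(s,\xi,\nabla\Phi)\ge\tfrac\delta2|\xi|^2\quad\text{a.e.}$$

Let $\Psi(s,\xi)$ be the average of $\Phi(s,\xi+\gamma|\xi|b)$ against a smooth probability density in $b$ supported in the unit ball. Then $\Psi$ is positively homogeneous of degree two. Both $\Psi$ and $\Psi_s$ are smooth in $\xi\neq0$, with locally bounded derivatives uniformly in $s$. The gradient $\nabla\Psi$ differs from the average of $\nabla\Phi$ by $O(\gamma|\xi|)$. For small $\gamma$, concavity in $\pi$ and Jensen's inequality therefore give
$$\Psi_s+\tilde m(s,\xi,\nabla\Psi)\ge\tfrac\delta4|\xi|^2,\qquad\Psi(s_f,\xi)\le\tfrac12\xi^\top G\xi-\tfrac\delta4|\xi|^2 .$$

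Take a conforming, shape-regular triangulation of the boundary of $[-1,1]^n$, and let $K_i$ be the cones over its simplices. On each simplex, the quadratic Lagrange interpolant of $\Psi(s,\cdot)$ extends uniquely to a form $\frac12\xi^\top P_i(s)\xi$. These forms agree on common faces. Under refinement, their values, tangential gradients and $s$-derivatives converge uniformly to those of $\Psi$. The radial derivatives converge by Euler's identity. A sufficiently fine triangulation thus satisfies (4.9).

We can now state the main result.

**Theorem 4.1.** *Let (A1)–(A3) hold, and consider the following statements.*

(i) *There are $\chi,\epsilon>0$ such that $J(z)\ge J(\hat z)+\chi\|\dot x-\dot{\hat x}\|_1^2$ for all admissible $z$ with $\|x-\hat x\|_\infty<\epsilon$.*

(ii) *The same holds with $|x(t_f)-\hat x(t_f)|^2$ in place of $\|\dot x-\dot{\hat x}\|_1^2$.*

(iii) *The Jacobi system (2.6) has no conjugate point.*

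(iv) *The Riccati system (4.9) is solvable for some finite $N$.*

*Then (iv) ⇔ (iii) ⇒ (i) ⇒ (ii). If (A4) holds too, all four statements are equivalent. If $\tilde m(s,w)=\frac12w^\top M(s)w$ with $M$ symmetric, then (iii) holds if and only if*
$$P'=-M_{\xi\xi}-M_{\xi\pi}P-PM_{\pi\xi}-PM_{\pi\pi}P,\qquad P(s_f)=G, \tag{4.10}$$
*has a bounded solution on $[0,s_f]$.*

*Proof.* We have shown that (iii) implies (i) and (iv). Clearly (i) implies (ii). Under (A4), Theorem 3.1 gives (ii) ⇒ (iii).

Assume (iv), and let a nonzero solution of (2.6) satisfy $\xi(s_*)=0$. The function $Y(s)=\frac12\xi(s)^\top P_i(s)\xi(s)$, for $\xi(s)\in K_i$, is well defined and Lipschitz. Almost everywhere on $\{s:\xi(s)\in K_i\}$, concavity and Euler's identity give
$$Y'\ge P_i\xi\cdot\xi'-\tilde m(s,\xi,P_i\xi)\ge\pi\cdot\xi'-\tilde m(s,\xi,\pi)=\tfrac12(\xi\cdot\pi)'.$$
Integration from $s_*$ yields $Y(s_f)\ge\frac12\xi(s_f)^\top G\xi(s_f)$, which contradicts (4.9). Hence (iii) holds.

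In the quadratic case, let $(X_1,X_2)$ be the matrix solution of (2.6) with final value $(\mathrm{Id},G)$. Statement (iii) says that $X_1$ is everywhere invertible, and then $X_2X_1^{-1}$ solves (4.10). Conversely, a solution $P$ gives $X_1'=(M_{\pi\xi}+M_{\pi\pi}P)X_1$, so $X_1$ is invertible. ∎

## 5. Verification of the assumptions

Put $\mathcal H=p\cdot f+\lambda_g\cdot g_0+\eta\cdot c$ and $\mu=(\lambda_g,\eta)$. Let $(\hat z,\hat p,\hat\mu)$ be a KKT point as in [11]. Thus $\hat\mu\in L^\infty$ and
$$\dot{\hat p}=-\nabla_x\mathcal H,\qquad\nabla_v\mathcal H=0,\qquad\hat\eta\ge0,\qquad\hat\eta\cdot c=0 .$$
For $\zeta=(x,p)$ consider the program

**(MP($\zeta$))** Minimize $p\cdot f(x,v)$ subject to $g_0(x,v)=0$ and $c(x,v)\le0$.

A KKT pair $(\bar v,\bar\mu)$ of this program is *coercive* if $\mathcal H_{vv}$ is positive definite on the common kernel of $g_{0,v}$ and the $c_{i,v}$ with $\bar\eta_i>0$. It is *regular* if, in addition, the $v$-gradients of $g_0$ and of all active $c_i$ are linearly independent. We use two standard results.

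**(S1)** ([18]; [3, Chapters 4 and 5].) A regular pair at $\bar\zeta$ extends to a locally unique Lipschitz family of regular pairs $(v(\zeta),\mu(\zeta))$. For some $a_0>0$ and all feasible $v$ in a fixed neighborhood of $\bar v$,
$$p\cdot f(x,v)\ge p\cdot f(x,v(\zeta))+a_0|v-v(\zeta)|^2. \tag{5.1}$$
The local value function has the Lipschitz gradient $(\nabla_x\mathcal H,f)$, and is $C^2$ under strict complementarity. Its first order Taylor remainder at $\bar\zeta$ is $m_0(w)+o(|w|^2)$, where
$$m_0(w)=\min_d\Big\{\pi\cdot f'(\xi,d)+\tfrac12\mathcal H_{zz}(\xi,d)^2\Big\}. \tag{5.2}$$
The minimum is subject to $g_0'(\xi,d)=0$, to $c_i'(\xi,d)=0$ if $\bar\eta_i>0$, and to $c_i'(\xi,d)\le0$ if $c_i=\bar\eta_i=0$. The corresponding statements hold with additional $C^2$ parameters.

**(S2)** ([17]; [3, Chapters 2 and 3].) A nonempty bounded multiplier set implies the Mangasarian–Fromovitz condition. Under this condition, the distance to the feasible set is locally bounded by a constant times the constraint violation, uniformly in the parameter.

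A *cluster pair at $\tau$* is an essential limit point of $(\hat v(t),\hat\mu(t))$ as $t\to\tau$. This is the closure in measure of Dubovitskii and Milyutin. The triples $(\tau,\bar v,\bar\mu)$ form a compact set that contains the graph of $(\hat v,\hat\mu)$ up to a null set. Each cluster pair is a KKT pair of MP($\hat\zeta(\tau)$). We distinguish four types of times, the last three in the interior of $\mathbb T$.

**Regular time.** All cluster pairs are regular. This is a uniform version of the rank and Legendre–Clebsch conditions of [11]. Some uniformity is needed: for $\int_0^1(tu-u^2)dt$ with $u\ge0$, the control $u=0$ satisfies the pointwise versions but is not a weak minimizer.

**Jump time.** There are regular one-sided limits $(v^\pm,\mu^\pm)$ with $v^-\ne v^+$. With $\mathsf n$ the jump of $(\nabla_x\mathcal H,f)$, the number $D=\mathsf n\cdot\dot{\hat\zeta}(\tau\pm)$ is nonzero. Both signs give the same number, since $\mathsf n\cdot\mathbb J\mathsf n=0$.

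**Exchange time.** The following conditions hold.

- $\hat v$ is continuous at $\tau$. The multiplier set of $\hat v(\tau)$ is bounded and has at least two vertices $\mu^l$, all coercive.
- With $a_l=\nabla_x\mathcal H(\mu^l)$, the numbers $a_l\cdot\dot{\hat x}(\tau)$ are distinct.
- For each side of $\tau$ there is an index set $I^\pm$ such that the $v$-gradients of $g_0$ and $c_i$, $i\in I^\pm$, are independent at $\tau$, while $c_i(\hat z(t))\le-C^{-1}|t-\tau|$ for $i\notin I^\pm$ and $t$ near $\tau$ on that side.

**Flat time.** The pair $(\hat v,\hat\mu)$ is continuous near $\tau$, with linear independence and strict complementarity. On the kernel of the active gradients, $\mathcal H_{vv}$ is positive semidefinite near $\tau$, and its null space at $\tau$ is a line $\mathbb Rd$. Adding the constraint $d\cdot v=\theta$ gives a regular pair, and hence a $C^2$ local value function $F(\zeta,\theta)$. Put
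$$\hat\theta=d\cdot\hat v,\qquad\mathsf n=\nabla_\zeta F_\theta(\hat\zeta,\hat\theta),\qquad D=\mathsf n\cdot\dot{\hat\zeta}.$$
We require $D(\tau)\ne0$, and choose the sign of $d$ so that $D(\tau)<0$.

We consider two settings.

**(W1)** $W(t)$ is the closed ball of a sufficiently small fixed radius around $\hat v(t)$. Every time is regular, an exchange time or a flat time.

**(W2)** $W$ is a fixed compact set. For every $\tau$, the minimizers of MP($\hat\zeta(\tau)$) on $W$ are exactly the cluster values $\bar v$, and they lie in the interior of $W$. Every time is regular with a single cluster pair, or a jump, exchange or flat time.

We first work with the local value functions near the cluster values. Throughout, $|w|\le\varepsilon$.

**Regular times.** By local uniqueness, $\hat v(t)=v(\hat\zeta(t))$ whenever $(t,\hat v(t),\hat\mu(t))$ is near a regular cluster triple. By (S1), the quantity $\varepsilon^{-2}\sup_{|w|\le\varepsilon}|r(t,w)-m_0(t,w)|$ is bounded and tends to zero a.e. Its integral therefore tends to zero. As a limit of rescaled remainders, $m_0$ has a uniformly Lipschitz gradient. It is concave in $\pi$ by (5.2). Thus $(m_0+C|w|^2)-C|w|^2$ is a model, with limit $m_0\,dt$.

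**Jump times in (W2).** Let $\sigma=\operatorname{sign}(t-\tau)$. The value is $h=\min\{h^-,h^+\}$, where $h^\pm$ are the two local value functions. Along the extremal,
$$(h^+-h^-)(\hat\zeta(t))=D(t-\tau)+o(|t-\tau|),$$
and minimality of $\hat v$ forces $D<0$. At $\hat\zeta(t)+w$ we therefore have $h=h^\sigma$ if $|t-\tau|\ge C\varepsilon$. On the remaining interval,
$$h-h^\sigma=-\big[\sigma(D(t-\tau)+\mathsf n\cdot w)\big]_++o(\varepsilon).$$
The error integrates to $o(\varepsilon^2)$, and $h^\sigma$ contributes $m_0\,dt$ as before. The positive part is convex in $w$. Substituting $t=\tau+\varepsilon s$ gives the additional atom
$$m_\tau(w)=\frac{(\mathsf n\cdot w)^2}{2D}, \tag{5.3}$$
which corresponds to the known jump term [15, 1]. It is concave and vanishes on every Lagrangian subspace containing $\mathbb J\mathsf n$.

**Exchange times.** On side $\sigma$, the inequality multipliers are supported in $I^\sigma$. By independence, $\hat\mu$ tends to a vertex $\mu^\sigma$. Let $h^\sigma$ be the local value with only the inequalities in $I^\sigma$. Let $h^l$ be the local value with only those in the support of $\eta^l$. Result (S1) applies to these relaxations, and $h\ge h^l$.

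For $|t-\tau|\ge C\varepsilon$, the minimizer for $h^\sigma$ at $\hat\zeta(t)+w$ satisfies the omitted inequalities, so $h=h^\sigma$. Comparing $h^\sigma$ and $h^l$ along $\hat\zeta$ shows that $\mu^+$ maximizes and $\mu^-$ minimizes $a_l\cdot\dot{\hat x}(\tau)$. Moreover,
$$h(\hat\zeta(\tau)+w)=h(\hat\zeta(\tau))+\pi\cdot\dot{\hat x}(\tau)+\max_la_l\cdot\xi+o(|w|).$$
The lower bound follows from $h\ge h^l$. For the upper bound, linear programming duality identifies the first order term with the value of the linearized program. Along any sequence $w\to0$ with convergent directions, (S2) corrects a solution of that program to a feasible point with error $o(|w|)$.

It follows that $h-h^\sigma=\psi(t-\tau,\xi)+o(\varepsilon)$ for $|t-\tau|\le C\varepsilon$, where
$$\psi(s,\xi)=\max_l\,(a_l-a_{\operatorname{sign}s})\cdot(s\dot{\hat x}(\tau)+\xi).$$
This function is nonnegative and convex in $\xi$, and it vanishes for $|s|\ge C|\xi|$. In addition to $m_0\,dt$, we obtain the atom
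$$m_\tau(w)=\int_{\mathbb R}\psi(s,\xi)\,ds. \tag{5.4}$$
It vanishes on $L=\{0\}\times\mathbb R^n$. Since the slopes $a_l\cdot\dot{\hat x}(\tau)$ are distinct, the maximizing indices for $\xi$ and $\xi'$ differ on a set of measure at most $C|\xi-\xi'|$. Hence $\nabla m_\tau$ is Lipschitz.

**Flat times.** Along the extremal, $F_\theta=0$ and $F_{\theta\theta}\ge0$. Since $D<0$, the zeros of $F_\theta(\hat\zeta(t),\theta)$ form a $C^1$ graph $t=T(\theta)$, with $T'=-F_{\theta\theta}/D\ge0$. Thus $\hat\theta$ is strictly increasing with inverse $T$. Furthermore,
$$-F_\theta(\hat\zeta(t),\theta)=B(t,\theta)(t-T(\theta)),$$
where $B>0$ is continuous and $B(t,\hat\theta(t))=|D(t)|$.

Every minimizer of $F(\hat\zeta(t)+w,\cdot)$ on a fixed small interval therefore satisfies $|t-T(\theta)|\le C\varepsilon$. On this range,
$$-F_\theta(\hat\zeta(t)+w,\theta)=|D(t)|\,(t+b-T(\theta))+o(\varepsilon),\qquad b=\frac{\mathsf n(t)\cdot w}{D(t)} .$$
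Integrate from $\hat\theta(t)$ and maximize over the upper limit. This gives
$$r(t,w)=\tfrac12w^\top F_{\zeta\zeta}w-|D(t)|\int_0^b\big(\hat\theta(t+s)-\hat\theta(t)\big)\,ds$$
up to an error $o(\varepsilon^2)+o(\varepsilon)\big(\hat\theta(t+C\varepsilon)-\hat\theta(t-C\varepsilon)\big)$. The time integral of this error is $o(\varepsilon^2)$.

Extend $\hat\theta$ by constants outside a neighborhood of $\tau$. The integral term is then nonnegative and convex in $w$. The difference quotients of $\hat\theta$ converge weakly\* to the nonatomic measure $d\hat\theta$. Approximating the continuous function $b$ by step functions, we obtain a model with limit
$$m\,d\nu=\tfrac12w^\top F_{\zeta\zeta}w\,dt+\frac{(\mathsf n\cdot w)^2}{2D}\,d\hat\theta. \tag{5.5}$$
It is concave in $\pi$, since $F$ is concave in $p$ and $D<0$.

**Patching.** Finitely many of these neighborhoods cover all cluster triples. In (W1), the local minimizers tend to $\hat v(t)$ uniformly as $w\to0$. At exchange times this follows from (5.1) for $h^\sigma$ and from $h-h^\sigma=O(|w|)$. Thus, for every small radius, $h(t,\cdot)$ is the local value function near $\hat\zeta(t)$. In (W2), compactness forces all minimizers into the neighborhoods of the cluster values.

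In both settings the minimizers stay uniformly inside $W(t)$, so (S2) gives the stability in (A4). Finally, cut $\mathbb T$ into finitely many intervals subordinate to the cover, avoiding jump and exchange times as cut points, and join the local models.

**Theorem 5.1.** *Let a KKT point satisfy (A1), (A2) and either (W1) or (W2). Then (A3) and (A4) hold, and statements (i)–(iv) of Theorem 4.1 are equivalent. Near flat times, $m\,d\nu$ is given by (5.5). Elsewhere it is $m_0\,dt$, with the atoms (5.4) at exchange times and, in (W2), the atoms (5.3) at jump times.*

*In setting (W1) without flat times, these statements are also equivalent to the existence of $\chi,\epsilon>0$ with*
$$J(z)\ge J(\hat z)+\chi\|z-\hat z\|_{\hat Z}^2\quad\text{for all feasible }z\text{ with }\|z-\hat z\|_Z<\epsilon. \tag{5.6}$$

*Proof.* Only the last assertion remains. Apply (5.1), using the relaxation $I^\sigma$ near exchange times. For admissible $z$ near $\hat x$, this gives
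$$\tfrac d{dt}\big[\hat p\cdot(x-\hat x)\big]\ge\tfrac{a_0}2|v-\hat v|^2-C|x-\hat x|^2 .$$
Integration, statement (i) and (2.1) yield (5.6). Conversely, (5.6) and (2.1) imply (ii) for a small radius. The model does not depend on that radius, so (iii) follows. ∎

Estimate (5.6) is the conclusion of [11, Theorem 4.1]. If all times are regular in (W1) and strict complementarity holds a.e., then (5.2) is quadratic and (4.10) is the Riccati equation of [11].

## 6. Examples

We use the index three system with $x_1=(\vartheta,a,b,\omega)$ and $x_2=q$,
$$\dot\vartheta=1,\quad\dot a=y,\quad\dot b=\Lambda(\vartheta,u),\quad\dot\omega=B(\vartheta)u_1-y,\quad\dot q=\omega,\quad0=q .$$
The initial values at $t_0=0$ are zero, and $\varphi=b+\varphi_0(a)$. A solution of (2.6) that produces a conjugate point has $\xi_\vartheta=\pi_b=\pi_\omega=\pi_q=0$. It therefore suffices to consider the scalar pair $(\xi,\pi)=(\xi_a,\pi_a)$. We work in setting (W1), with a parameter $\gamma>0$.

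**Example 6.1 (weak activity).** Let
$$t_f=2,\qquad B=\vartheta-1,\qquad\Lambda=\tfrac12u_1^2,\qquad c=-u_1,\qquad\varphi_0=-\tfrac\gamma2a^2 .$$
At $\hat u_1=0$ we have $\hat\eta=0$. All times are regular, and $m_0=-\frac12[(1-t)\pi]_+^2$. The solutions with $\xi(2)=\pm1$ are monotone, with $\xi(0)=\pm(1-\gamma/3)$. Thus (5.6) holds exactly for $\gamma<3$. For $\gamma>3$, Theorem 3.1 shows that $\hat z$ is not a local minimizer.

The rank and Legendre–Clebsch assumptions of [11] hold. The active Jacobian with respect to $(y,u_1)$ is square, so the Riccati equation of [11] is linear and has a bounded solution for every $\gamma$. Hence [11, Theorem 4.1] fails for $\gamma\ge3$. Omitting the inequality gives $\dot P=(t-1)^2P^2$, $P(2)=-\gamma$, which certifies growth only for $\gamma<3/2$.

**Example 6.2 (dependent constraints).** Let $t_f=2$, $B=1$ and
$$\Lambda=\tfrac12u_1^2+u_2,\qquad c=(-u_2,\ a+\vartheta-1-u_2),\qquad\varphi_0=-a-\tfrac\gamma2\big(a-\tfrac12\big)^2 .$$
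A KKT point with unique multipliers is given by
$$\hat u_1=-\hat p_a=[t-1]_+,\qquad\hat a=\tfrac12[t-1]_+^2,\qquad\hat u_2=[\hat a+t-1]_+ .$$
The time $1$ is an exchange time, and $m\,d\nu=-\frac12\pi^2dt+\frac12\xi^2\delta_1$. The solution with $\xi(2)=1$ has $\xi=1-\gamma$ at $t=1$ and $\xi(0)=2-3\gamma$. Hence (5.6) holds exactly for $\gamma<2/3$.

On the critical direction with $\xi_a(t)=t$, the Hessian of the Lagrange function equals $2-4\gamma$. Tests requiring its positivity therefore miss the range $1/2\le\gamma<2/3$.

**Example 6.3 (uncountably many flat times).** Let $Z_0\subset(0,1)$ be a Cantor set of positive measure. Choose $\phi\in C^\infty$ with $\phi'(0)=0$, $\phi'(1)=1$ and $\phi''\ge0$ vanishing exactly on $Z_0$. Take no inequality constraints, and let
$$t_f=1,\qquad B=1,\qquad\Lambda=\phi(u_1)-\vartheta u_1,\qquad\hat u_1=(\phi')^{-1},\qquad\varphi_0=-\tfrac\gamma2(a-\hat a(1))^2 .$$
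Every time in $\phi'(Z_0)$ is flat, and $m\,d\nu=-\frac12\pi^2\,d\hat u_1$. Thus statement (i) holds exactly for $\gamma<1$, and local optimality fails for $\gamma>1$.

The pointwise Riccati equation $\dot P=P^2/\phi''(\hat u_1)$, $P(1)=-\gamma$, has an integrable coefficient. Its solution is bounded for all $\gamma<1/(1-|Z_0|)$. The singular continuous part of $\nu$ therefore cannot be omitted.

## 7. Conclusions

Under (A1)–(A4), quadratic growth for Hessenberg DAEs of any index is decided by a Lipschitz Jacobi system and certified by finitely many Riccati inequalities. The test covers weakly active constraints and the three kinds of transversal degeneracy in Section 5. When the Jacobi system is linear, one Riccati equation suffices. Exact tests of this type with terminal constraints, singular arcs or noncommuting simultaneous switches are not obtained here.
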